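# Approximating Nash Equilibrium and Max-2CSP at the Spectral Threshold 1/k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polymatrix games and binary constraint satisfaction problems with $k$ actions have quasipolynomial time approximation schemes on the complete graph. On expanders, and more generally on graphs of low threshold rank, the established algorithms take time exponential in $k$. Yau proposed an accelerated rounding to close this gap, but it relies on a polynomial approximation that does not exist. We close the gap by a different method and determine how much expansion is needed.

Fix $\epsilon,\delta>0$ and $r$. Suppose that edge payoffs lie in $[0,1]$ and are averaged over neighbors, and that the random walk on the $N$-vertex graph has at most $r$ eigenvalues of absolute value above $\mathrm{poly}(\epsilon)\,k^{-1-\delta}$. In randomized time $\mathrm{poly}(N)\,k^{O(\log^2k)}$ we approximate Max-2CSP to additive error $\epsilon$. In the same time we find a profile of average regret at most $\epsilon$ whose welfare is at most $\epsilon$ below that of the best Nash equilibrium. For $r=1$ the profile is an $\epsilon$-Nash equilibrium.

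The exponent $-1$ is optimal for Max-2CSP and for welfare. Under the Exponential Time Hypothesis, neither problem has an approximation scheme running in time $f(k)\,\mathrm{poly}(N)$ on graphs whose nontrivial eigenvalues are $O(1/k)$. Our main tool is a density increment argument guided by a semidefinite program.

## 1 Introduction

In a polymatrix game each player sits at a vertex of a graph and plays a two player game with each neighbor. On worst case graphs, approximating a Nash equilibrium is PPAD-hard [Rub15]. Maximizing welfare contains Max-2CSP, which is NP-hard to approximate.

Two kinds of structure make these problems easier. The first is density. On the complete graph, the actions of $O(\log k)$ random players determine almost everyone's payoffs up to a small constant. This gives algorithms that are quasipolynomial in the number of actions $k$ [LMM03, AIM14]. The second is expansion. If the graph has few large eigenvalues, then correlation along edges forces correlation between random pairs of vertices, which conditioning can remove [BRS11]. This argument applies to sparse graphs, but its running time is exponential in $k$. Yau's work on random graphical games [Yau21] raises the question of whether the two advantages can be combined.

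> *Is expansion enough for an approximation scheme that is quasipolynomial in the number of actions, and if so, how much expansion is needed?*

We show that eigenvalues below $k^{-1-\delta}$ suffice, for any fixed $\delta>0$. For the optimization problems, and under the Exponential Time Hypothesis, eigenvalues of order $1/k$ already rule out running times polynomial in $N$, whatever the dependence on $k$.

At a high level, expansion lets us replace the sparse game by a dense one. The dense payoffs are bounded only in mean square, so a small sample may miss the large entries that matter. We use those entries to locate the solution. If they matter, they single out a set of vertex-action pairs on which the solution is unusually dense. We restrict to that set and build a new dense game. The quantity that controls the error of the dense game is almost unchanged by such a restriction, so we can repeat the step while losing only a factor $k^{\delta}$ in the eigenvalue.

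## 2 Preliminaries

**Notation.** A graph $G$ on a set $V$ of $N$ vertices is a symmetric probability distribution $(\pi_{ij})$ on $V\times V$ with $\pi_{ii}=0$ and marginals $\pi_i>0$. An unweighted graph corresponds to the uniform distribution on its directed edges. The random walk is $P_{ij}=\pi_{ij}/\pi_i$.

Let $k\ge2$. A *label* is an element of $\Omega=V\times[k]$. For $S\subseteq\Omega$ we write
$$|S|=\sum_{(i,a)\in S}\pi_i .$$
We use $\mathbb E_S$ and $\Pr_S$ for a label of $S$ drawn with probability proportional to $\pi_i$. A *partial assignment* is a set with at most one label per vertex.

A *profile* $x$ gives each vertex a distribution $x_i$ on $[k]$. In a *subprofile* each $x_i$ has total mass at most one. For $f:\Omega\to\mathbb R$, put $x[f]=\sum_{j,b}\pi_jx_{jb}f(j,b)$.

**Definition 2.1 (Polymatrix Game).** A game on $G$ consists of matrices $A_{ij}\in[0,1]^{k\times k}$. The payoff of action $a$ to player $i$ is
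$$(Ax)_{ia}=\sum_{j}P_{ij}\sum_bA_{ij}(a,b)\,x_{jb}.$$
The *regret* of $i$ is $\max_a(Ax)_{ia}-\langle x_i,(Ax)_i\rangle$, and the *average regret* is its mean under $\pi$. A profile is an *$\epsilon$-Nash equilibrium* if every regret is at most $\epsilon$. Its *welfare* is
$$\mathrm{val}(x)=\sum_i\pi_i\langle x_i,(Ax)_i\rangle .$$
Max-2CSP is the problem of maximizing $\mathrm{val}$ over pure profiles. There we may assume $A_{ji}=A_{ij}^\top$.

**Definition 2.2 (Threshold Rank).** $\mathrm{rank}_\lambda(G)$ is the number of eigenvalues of $P$ of absolute value greater than $\lambda$.

Below, $\mathrm{poly}(N)$ includes a polynomial dependence on the bit length of the input numbers.

**Theorem 1 (Approximation).** *Let $\epsilon,\delta\in(0,1/2]$, let $\lambda=(\epsilon/50)^{18}k^{-1-\delta}$, and let $r=\mathrm{rank}_\lambda(G)$. In time*
$$\mathrm{poly}(N)\cdot\exp\Big(\big(\tfrac r{\epsilon\delta}\big)^{O(1/\delta)}\ln^3k\Big),$$
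*a randomized algorithm finds each of the following with probability at least $0.99$.*

1. *For any Max-2CSP instance on $G$, an assignment whose value is within $\epsilon$ of the optimum.*
2. *For any game on $G$, a profile with average regret at most $\epsilon$ and welfare at least $\mathrm{val}(x^*)-\epsilon$, where $x^*$ is a Nash equilibrium of maximum welfare.*
3. *If $r=1$, an $\epsilon$-Nash equilibrium with the same welfare guarantee.*

The randomized Exponential Time Hypothesis (ETH) states that 3SAT on $n$ variables has no randomized algorithm with running time $2^{o(n)}$.

**Theorem 2 (Hardness).** *Assume randomized ETH. There are absolute constants $\epsilon_0,C_0>0$ such that the following holds for every fixed $k\ge 2C_0$. No randomized algorithm with running time $N^{(\log N)^{0.9}}$ distinguishes Max-2CSP instances of value $1$ from instances of value at most $1-\epsilon_0$, on weighted graphs with $\mathrm{rank}_{C_0/k}(G)=1$.*

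When $A_{ji}=A_{ij}^\top$, an optimal assignment is a Nash equilibrium. So Theorem 2 also applies to the best equilibrium welfare. It makes no claim about finding an arbitrary equilibrium.

Taking $\delta=1/\log_2k$ in Theorem 1 gives time $f(k,\epsilon,r)\,\mathrm{poly}(N)$ at eigenvalue $\mathrm{poly}(\epsilon)/k$. Thus, for small fixed $\epsilon$, the threshold for polynomial dependence on $N$ is $\Theta(1/k)$.

## 3 Related Work

Approximation schemes for graphs of low threshold rank were given in [BRS11, GS11]. The recent algorithm of Anderson, Hopkins, Rajaraman and Steurer [AHRS25, Theorem 1.4] is nearly linear in the size of the graph. For additive error $\epsilon$ it counts eigenvalues above order $(\epsilon/k)^2$ and pays a factor $\exp(\tilde O(rk^4/\epsilon^4))$. That result counts only positive eigenvalues and depends on $r$ more mildly than ours. Our improvements are in the dependence on $k$, both in the running time and in the threshold.

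For dense instances, quasipolynomial schemes appear in [AIM14, BH13, MR17]. Under ETH, a factor $k^{(\log k)^{1-o(1)}}$ is needed even on complete bipartite graphs [AIM14]. We do not know whether our exponent $\log^2k$ can be lowered to $\log k$.

The closest work is [Yau21]. It states a quasipolynomial scheme for random graphs of degree $k^8\,\mathrm{poly}(\log N/\epsilon)$, using a rounding argument at eigenvalue about $k^{-4}$. Its nuclear norm bound needs a polynomial within $\epsilon'$ of $|x|$ on $[-1,1]$ whose coefficients have absolute sum $W=O(1/\epsilon')$. No such polynomial exists for small $\epsilon'$. Truncating it at degree $m=\lceil\log_2(W/\epsilon')\rceil$ would approximate $|x|$ within $2\epsilon'$ on $[-1/2,1/2]$. Bernstein's lower bound of $\Omega(1/m)$ on this error then forces $W\ge2^{\Omega(1/\epsilon')}$.

Theorem 1 restores a quasipolynomial scheme in that setting. A random graph of average degree $d\ge C\log N$ has nontrivial eigenvalues $O(d^{-1/2})$ with high probability [HKP21]. So degree $k^{2+2\delta}\mathrm{poly}(1/\epsilon)+C\log N$ suffices.

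We borrow several ideas.

- Squaring a Gram matrix to pass from edges to random pairs is from [BRS11].
- Restricting until a set is spread follows Kelley and Meka [KM23]. Restricting to the neighborhood of a guessed vertex appears in [BCCFV10].
- The outer loop of our algorithm is the boosting proof of regularity lemmas [TTV09].
- Section 7 uses the conditioning argument of [RT12].
- Section 8 adapts the best response pursuit of [Yau21].
- The masks in Section 9 are Hadamard-coded sums of low rank matrices, as in Golowich's Grassmannian expanders [Gol23].

## 4 A Convex Program for Dense Models

Throughout Sections 4–6, let $0<\eta\le1/80$, let $\lambda>0$ and $r=\mathrm{rank}_\lambda(G)$, and put $R=r/\eta$.

**Trimming the graph.** Let $\phi_1,\dots,\phi_N$ be eigenfunctions of $P$, orthonormal in $L^2(\pi)$, with eigenvalues $\lambda_l$. Order them so that $|\lambda_l|\le\lambda$ for $l>r$. Put
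$$V^\circ=\Big\{i:\sum_{l\le r}\phi_l(i)^2\le R\Big\},\qquad\Omega^\circ=V^\circ\times[k].$$
By Markov's inequality, $\pi(V\setminus V^\circ)\le\eta$. The *trimmed game* sets $A_{ij}=0$ unless $i,j\in V^\circ$. In Algorithms 1 and 2 and their analysis, $A$ denotes the trimmed game.

**Lemma 4.1.** *Let $\Phi_i,\Psi_j$ be vectors in an inner product space. Suppose that they vanish outside $V^\circ$ and that $\langle\Phi_i,\Psi_j\rangle\ge0$ for all $i,j$. Then*
$$\sum_{i,j}\pi_{ij}\langle\Phi_i,\Psi_j\rangle\le R\sum_{i,j}\pi_i\pi_j\langle\Phi_i,\Psi_j\rangle+\lambda\Big(\sum_i\pi_i\|\Phi_i\|^2\Big)^{1/2}\Big(\sum_j\pi_j\|\Psi_j\|^2\Big)^{1/2}.$$

*Proof.* Write $\pi_{ij}=\pi_i\pi_j\sum_l\lambda_l\phi_l(i)\phi_l(j)$. For $i,j\in V^\circ$, the terms with $l\le r$ sum to at most $R\pi_i\pi_j$ by Cauchy–Schwarz. The remaining terms form an operator of norm at most $\lambda$ on $L^2(\pi)$. ∎

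**Formulating a semidefinite program.** We look for payoffs $D$ on the complete graph that imitate the rows of $A$ in a set $S$. The imitation only has to be accurate on partial assignments. The off-diagonal entries of the blocks of $B$ and $C$ below take advantage of this.

> **Algorithm 1: Dense Model**
>
> **Input:** a nonempty $S\subseteq\Omega^\circ$ and a profile $p$ with full support.
>
> The variables are $D\in\mathbb R^{S\times\Omega^\circ}$ and symmetric matrices $B\in\mathbb R^{S\times S}$ and $C\in\mathbb R^{\Omega^\circ\times\Omega^\circ}$. Both $B$ and $C$ are block diagonal, with one block per vertex. Set $D=0$ on columns outside $\Omega^\circ$, and write
> $$\Delta_{(i,a),(j,b)}=\pi_{ij}A_{ij}(a,b)-\pi_i\pi_jD\big((i,a),(j,b)\big).$$
> Minimize $\sum_{s\in S}B_{ss}+\sum_{\omega\in\Omega^\circ}p_\omega C_{\omega\omega}$ subject to
> $$\mathbb E_{s\sim S}\,p[D(s,\cdot)^2]\le R,\qquad\begin{pmatrix}B&-\Delta\\-\Delta^\top&C\end{pmatrix}\succeq0 .$$

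**Lemma 4.2 (Dense Model).** *Let $\Theta=(\lambda^2k|S|^3)^{1/4}$. In polynomial time we can find $D$ and nonnegative functions $g$ on $S$ and $c$ on $\Omega$ with*
$$\mathbb E_{s\sim S}\,p[D(s,\cdot)^2]\le R,\qquad\mathbb E_S\,g\le1,\qquad p[c]\le1,$$
*such that every partial assignment $\Gamma\subseteq S$ and every subprofile $y$ satisfy*
$$\Big|\sum_{s=(i,a)\in\Gamma}\pi_i\big((Ay)_s-y[D(s,\cdot)]\big)\Big|\le3\Theta\sqrt{\mathbb E_S[g1_\Gamma]\;y[c]}. \tag{1}$$

*Proof.* We first show that the program has value at most $2\Theta$. Let $\mathcal K$ be the set of matrices $M_{s\omega}=\langle u_s,v_\omega\rangle$ on $S\times\Omega^\circ$ for which
$$\|u_s\|^2\le1,\qquad\|v_\omega\|^2\le p_\omega,\qquad u_{ia}\perp u_{ia'}\ \ (a\ne a'),\qquad v_{jb}\perp v_{jb'}\ \ (b\ne b').$$
This set is convex and compact.

For $M\in\mathcal K$, put
$$\Phi_i=\sum_{a:(i,a)\in S}u_{ia}u_{ia}^\top,\qquad\Psi_j=\sum_{b:(j,b)\in\Omega^\circ}\frac{v_{jb}v_{jb}^\top}{p_{jb}} .$$
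In the Frobenius inner product, $\langle\Phi_i,\Psi_j\rangle=\sum_{a,b}M_{ia,jb}^2/p_{jb}\ge0$. Orthogonality gives $\sum_i\pi_i\|\Phi_i\|^2\le|S|$ and $\|\Psi_j\|^2\le k$.

Write $\|M\|_p^2=\sum\pi_i\pi_jM_{ia,jb}^2/p_{jb}$. By Cauchy–Schwarz and then Lemma 4.1,
$$\sum\pi_{ij}A_{ij}(a,b)M_{ia,jb}\le|S|^{1/2}\Big(\sum_{i,j}\pi_{ij}\langle\Phi_i,\Psi_j\rangle\Big)^{1/2}\le\sqrt{R|S|}\,\|M\|_p+\Theta .$$
The term $\sqrt{R|S|}\,\|M\|_p$ is the maximum of $\sum\pi_i\pi_jD_{ia,jb}M_{ia,jb}$ over all $D$ satisfying the mean square constraint. By the minimax theorem, one such $D$ has $\langle\Delta,M\rangle\le\Theta$ for all $M\in\mathcal K$.

Fix this $D$. Maximizing $\langle\Delta,M\rangle$ over $\mathcal K$ is a semidefinite program in the Gram matrix of the vectors. A small multiple of the identity is strictly feasible, so strong duality holds and the dual optimum is attained. The dual minimizes $\frac12(\sum B_{ss}+\sum p_\omega C_{\omega\omega})$ subject to the matrix inequality of Algorithm 1. Hence Algorithm 1 has value at most $2\Theta$.

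Compute a feasible solution of value at most $3\Theta$, and set
$$g(i,a)=\frac{|S|\,B_{ia,ia}}{3\Theta\pi_i},\qquad c(j,b)=\frac{C_{jb,jb}}{3\Theta\pi_j},$$
with $c=0$ outside $\Omega^\circ$. Then $\mathbb E_Sg\le1$ and $p[c]\le1$.

Let $\chi$ be the indicator vector of a partial assignment in $\Omega^\circ$. The matrix inequality gives
$$(1_\Gamma^\top\Delta\chi)^2\le(1_\Gamma^\top B1_\Gamma)(\chi^\top C\chi).$$
Both vectors have at most one nonzero entry per block, so the right side equals $9\Theta^2\,\mathbb E_S[g1_\Gamma]\,\chi[c]$. This is (1) for $y=\chi$. Columns outside $\Omega^\circ$ contribute nothing, and every subprofile is an average of partial assignments. So (1) follows in general from Jensen's inequality. ∎

**Runtime.** Eigenvectors, semidefinite programs and exponentials are computed to exponentially small error. The inequalities we use have room for this error, and we suppress it.

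## 5 Rounding Algorithms

We compare two profiles by the payoffs they induce:
$$\mathrm{dist}(x,p)=\sum_i\pi_i\max_a\big|(Ax-Ap)_{ia}\big| .$$
Our central result is that one randomized procedure lands near any given profile with quasipolynomially small probability, independent of $N$.

**Theorem 3 (Sampling).** *Let $\epsilon,\delta\in(0,1/2]$, let $0<\lambda\le(\epsilon/40)^6k^{-1-\delta}$, and let $r=\mathrm{rank}_\lambda(G)$. There is a number*
$$\Lambda=\big(\tfrac r{\epsilon\delta}\big)^{O(1/\delta)}\ln^3k$$
*and a randomized algorithm with running time $\mathrm{poly}(N,k,\Lambda)$ that takes a game on $G$ and outputs a profile $p$ such that, for every profile $x$,*
$$\Pr[\mathrm{dist}(x,p)\le\epsilon]\ge e^{-\Lambda}.$$

We use the parameters
$$\eta=\frac\epsilon{40},\qquad\alpha=\frac\delta4,\qquad K_0=\frac{3R}\eta,\qquad Q=RK_0,\qquad K=\Big(\frac Q{\alpha\eta}\Big)^{1/(2\alpha)},\qquad\kappa=\frac\eta K,$$
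and
$$T=\big\lceil1+2\kappa^{-2}\ln k\big\rceil\cdot\big\lceil1+4\log_2(k/\eta)\big\rceil .$$

> **Algorithm 2: Reweight or Restrict**
>
> Start with $p$ uniform and $S=\Omega^\circ$. Choose a number of steps uniformly from $\{0,\dots,T\}$, perform that many steps, and output $p$. One step is as follows.
>
> 1. Obtain $D,g,c$ for $(S,p)$ from Lemma 4.2. Put
> $$w(\omega)=c(\omega)+\frac{\mathbb E_S[D(\cdot,\omega)^2]}R,\qquad Z=\{\omega:w(\omega)>K_0\}.$$
> Let $\bar D$ be $D$ clipped to $[-K,K]$, with the columns in $Z$ set to zero.
> 2. Choose one of four moves uniformly at random.
>    - (a) Let $f=\min(w/K_0,1)$.
>    - (b) Draw $s\sim S$ and a random sign. Let $f=\pm\bar D(s,\cdot)/K$.
>    - (c) Let $H=\{s\in S:g(s)>\eta^{-2}\}$.
>    - (d) Draw $j\sim\pi$, a uniform $b\in[k]$, and an integer $m\ge0$ with probability $2^{-m-1}$. Let $H=\{s\in S:|D(s,(j,b))|>2^mK\}$.
> 3. After (a) or (b), multiply each $p_{jb}$ by $e^{\kappa f(j,b)}$, normalize each $p_j$, and reset $S=\Omega^\circ$. After (c) or (d), set $S=H$. If $H$ is empty, stop and output $p$.

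In the analysis, $x$ is the target profile and $\Gamma\subseteq S$ is a partial assignment on which $p$ predicts payoffs badly. The algorithm knows neither of them.

**Definition 5.1 (Progress).** A function $f:\Omega\to[-1,1]$ is a *distinguisher* if $x[f]-p[f]\ge\kappa$. A nonempty set $H\subseteq S$ is an *increment* if
$$\Pr\nolimits_S(H)\le\tfrac12\qquad\text{and}\qquad\Pr\nolimits_\Gamma(H)\ge\Pr\nolimits_S(H)^{1/2+\alpha}.$$

**Lemma 5.2 (One Step).** *Let $\Gamma\subseteq S$ be a partial assignment and let $\sigma\in\{\pm1\}$. Suppose that $\sigma(Ax-Ap)_s\ge30\eta$ for all $s\in\Gamma$, and that*
$$\frac{|\Gamma|}{|S|}\ge\frac\eta k,\qquad\frac{\lambda^2k|S|}{|\Gamma|^2}\le\eta^8. \tag{2}$$
*Then a step of Algorithm 2 produces a distinguisher or an increment with probability at least $(\eta/(kK))^4$.*

We prove this lemma in Section 6.

*Proof of Theorem 3.* Trimming changes $\mathrm{dist}$ by at most $2\eta$. So it suffices to reach $\mathrm{dist}(x,p)\le32\eta$ in the trimmed game. Divide the run into phases, each ending with an update of $p$. We follow the event that every step produces a distinguisher or an increment until this goal is reached.

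Suppose a phase begins with $\mathrm{dist}(x,p)>32\eta$. The vertices having a label with $|(Ax-Ap)_s|\ge30\eta$ then have mass at least $2\eta$. So there are a sign $\sigma$ and a partial assignment $\Gamma\subseteq\Omega^\circ$ with $|\Gamma|\ge\eta$ on which $\sigma(Ax-Ap)\ge30\eta$.

Whenever $S$ is replaced by an increment $H$, replace $\Gamma$ by $\Gamma\cap H$. Writing $u=|S|/k\le1$, this preserves the inequality
$$|\Gamma|\ge\eta\,u^{1/2+\alpha}. \tag{3}$$
Since $|\Gamma|\le ku$ and $\alpha\le1/4$, inequality (3) implies $u\ge(\eta/k)^4$. Each increment at least halves $u$, so a phase contains at most $4\log_2(k/\eta)$ increments.

Inequality (3) also gives $|\Gamma|/|S|\ge\eta/k$, and
$$\frac{|S|}{|\Gamma|^2}\le k\eta^{-2}u^{-2\alpha}\le k\eta^{-2}(k/\eta)^{2\delta}\le k^{1+2\delta}\eta^{-4}.$$
As $\lambda\le\eta^6k^{-1-\delta}$, both conditions in (2) hold throughout the phase.

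To count the phases, consider the potential $\sum_j\pi_j\mathrm{KL}(x_j\|p_j)$. It is nonnegative and is initially at most $\ln k$. An update with a distinguisher lowers it by
$$\kappa\,x[f]-\sum_j\pi_j\ln\sum_bp_{jb}e^{\kappa f(j,b)}\ \ge\ \kappa\big(x[f]-p[f]\big)-\frac{\kappa^2}2\ \ge\ \frac{\kappa^2}2,$$
where the first inequality is Hoeffding's lemma. So there are at most $2\kappa^{-2}\ln k$ phases, and the goal is reached within $T$ steps.

By Lemma 5.2, the event we followed has probability at least $(\eta/(kK))^{4T}$. The independently chosen number of steps is the right one with probability $1/(T+1)$. We may therefore take $\Lambda=4T\ln(kK/\eta)+\ln(T+1)$, which has the stated form. ∎

The last ingredient of Theorem 1 converts small average regret into small regret for every player. We prove it in Section 8.

**Lemma 5.3 (Repair).** *Let $0<\theta\le1$, and suppose $\mathrm{rank}_\lambda(G)=1$ for some $\lambda\le\theta/2$. From a profile of average regret at most $\theta^3/8$, we can compute a $3\theta$-Nash equilibrium in polynomial time. The welfare decreases by at most $\theta$.*

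*Proof of Theorem 1.* Put $\theta=\epsilon/4$ and $\epsilon'=\theta^3/32$. Then $\lambda\le(\epsilon'/40)^6k^{-1-\delta}$. Run the algorithm of Theorem 3, with accuracy $\epsilon'$, independently $\lceil5e^\Lambda\rceil$ times. Any fixed profile is within distance $\epsilon'$ of some output with probability at least $0.99$. From here on $A$ is the original game.

*Part 1.* Let $x$ be an optimal assignment. By the symmetry of the instance,
$$\mathrm{val}(x)-\mathrm{val}(p)=\sum_i\pi_i\langle x_i+p_i,(Ax-Ap)_i\rangle\le2\,\mathrm{dist}(x,p).$$
Take the output of largest value and round it by the method of conditional expectations.

*Part 2.* For each output $p$, solve the linear program
$$\text{maximize }\sum_i\pi_i\langle y_i,(Ap)_i\rangle\quad\text{over profiles }y\text{ with }\mathrm{dist}(y,p)\le\epsilon'.$$
Suppose $\mathrm{dist}(x^*,p)\le\epsilon'$. Then $x^*$ is feasible, so the optimizer satisfies $\mathrm{val}(y)\ge\mathrm{val}(x^*)-2\epsilon'$. Since $x^*$ is an equilibrium and $\mathrm{dist}(y,x^*)\le2\epsilon'$, we also have
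$$\sum_i\pi_i\max_a(Ay)_{ia}\le\sum_i\pi_i\max_a(Ax^*)_{ia}+2\epsilon'=\mathrm{val}(x^*)+2\epsilon'.$$
So $y$ has average regret at most $4\epsilon'$. Among the optimizers with average regret at most $4\epsilon'$, return one of largest welfare.

*Part 3.* Since $4\epsilon'=\theta^3/8$, we can apply Lemma 5.3 to this profile. ∎

## 6 Accelerated Rounding via Density Increment

We now prove Lemma 5.2. We first transfer the discrepancy between $x$ and $p$ to the dense model. If the bounded entries of $D$ carry it, some rows are distinguishers. If the large entries carry it, some columns give increments.

*Proof of Lemma 5.2.* Put $\beta=|\Gamma|/|S|$. Moves (a) and (c) each have probability $1/4$. So we may assume that (a) does not give a distinguisher and (c) does not give an increment.

**Discarding exceptional columns.** We have $p[w]\le2$ and $\kappa\le1/K_0$. Since (a) fails, $y[\min(w,K_0)]\le3$ for both $y=x$ and $y=p$. Let $y'$ be $y$ with its entries in $Z$ set to zero. Then
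$$y[1_Z]\le\eta/R,\qquad y'[c]\le3 .$$
Apply Lemma 4.1 to scalars. Let $\Phi_i$ indicate that $i$ has a label in $\Gamma$, and let $\Psi_j=\sum_{b:(j,b)\in Z}y_{jb}$. Both vanish outside $V^\circ$. We obtain
$$\mathbb E_\Gamma\big[A(y-y')\big]\le R\,y[1_Z]+\frac\lambda{\sqrt{|\Gamma|}}\le2\eta. \tag{4}$$
The last step uses $\lambda^2/|\Gamma|\le\lambda^2k|S|/|\Gamma|^2\le\eta^8$. Note that every entry of $A(y-y')$ is nonnegative.

**Discarding exceptional rows.** The set in move (c) has $\Pr_S$-measure at most $\eta^2$. It is not an increment, so its $\Pr_\Gamma$-measure is at most $\eta$. Let $\Gamma'$ be the rest of $\Gamma$. Then $\mathbb E_S[g1_{\Gamma'}]\le\beta\eta^{-2}$. Apply (1) to $\Gamma'$ and $y'$, and divide by $|\Gamma|$:
$$\Big|\mathbb E_{s\sim\Gamma}\,1_{\Gamma'}(s)\big((Ay')_s-y'[D(s,\cdot)]\big)\Big|\le\frac{3\sqrt3}\eta\Big(\frac{\lambda^2k|S|}{|\Gamma|^2}\Big)^{1/4}\le6\eta. \tag{5}$$

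By hypothesis, $\mathbb E_\Gamma[1_{\Gamma'}\,\sigma(Ax-Ap)]\ge30\eta(1-\eta)\ge29\eta$. Using (4) and (5) for both $x$ and $p$, we conclude that
$$\mathbb E_{s\sim\Gamma}\big|x'[D(s,\cdot)]-p'[D(s,\cdot)]\big|\ge13\eta. \tag{6}$$

Define the *tail* of a column by
$$\tau(\omega)=\mathbb E_\Gamma\big(|D(\cdot,\omega)|-K\big)_+\quad\text{for }\omega\notin Z,\qquad\tau(\omega)=0\quad\text{for }\omega\in Z.$$

**Case 1: $x[\tau]+p[\tau]\le8\eta$.** By (6),
$$\mathbb E_{s\sim\Gamma}\big|x[\bar D(s,\cdot)]-p[\bar D(s,\cdot)]\big|\ge5\eta .$$
The quantity inside the expectation is at most $2K$. So it is at least $\eta$ on a set of rows of $\Pr_\Gamma$-measure at least $2\eta/K$. This set has $\Pr_S$-measure at least $2\beta\eta/K$. Each of its rows, with the correct sign, is a distinguisher. Hence move (b), when chosen, succeeds with probability at least $\beta\eta/K$.

**Case 2: $y[\tau]\ge4\eta$ for some $y\in\{x,p\}$.** Every column $\omega\notin Z$ satisfies
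$$\mathbb E_S[D(\cdot,\omega)^2]\le Q,\qquad\text{and hence}\qquad\mathbb E_\Gamma[D(\cdot,\omega)^2]\le Q/\beta. \tag{7}$$
In particular $\tau\le\sqrt{Q/\beta}$ everywhere. So $y[1_{\{\tau\ge3\eta\}}]\ge\eta\sqrt{\beta/Q}$. Since $y_{jb}\le1$, move (d) draws a column with $\tau\ge3\eta$ with probability at least $\eta\sqrt{\beta/Q}/k$.

Fix such a column $\omega$, and put
$$t_m=2^mK,\qquad H_m=\{s\in S:|D(s,\omega)|>t_m\},\qquad t^*=\frac Q{\beta\eta}.$$
We claim that some $H_m$ with $t_m\le t^*$ is an increment. By (7) and Chebyshev's inequality, $\Pr_S(H_m)\le Q/t_m^2\le1/2$. In the same way,
$$\int_{t^*}^\infty\Pr\nolimits_\Gamma\big(|D(\cdot,\omega)|>t\big)\,dt\le\frac Q{\beta t^*}=\eta .$$
If the claim were false, we would have
$$\tau(\omega)\le\eta+\sum_{m:\,t_m\le t^*}t_m\Pr\nolimits_\Gamma(H_m)\le\eta+\sum_{m\ge0}t_m\Big(\frac Q{t_m^2}\Big)^{1/2+\alpha}\le\eta+\frac{QK^{-2\alpha}}{1-2^{-2\alpha}}\le2\eta .$$
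The last step uses $1-2^{-2\alpha}\ge\alpha$ and the definition of $K$. This contradicts $\tau(\omega)\ge3\eta$.

The required $m$ is drawn with probability $2^{-m-1}\ge\beta\eta/(2Q)$. So move (d), when chosen, succeeds with probability at least $\eta^2\beta^{3/2}/(2kQ^{3/2})$.

Finally, each move is chosen with probability $1/4$, and we have $\beta\ge\eta/k$, $Q\le K$ and $\eta\le1/80$. In both cases the step succeeds with probability at least $(\eta/(kK))^4$. ∎

## 7 Propagation of Mutual Information

Accelerated rounding aimed to show that conditioning on very few vertices makes neighbors nearly independent. Theorem 3 implies this for true probability distributions. We do not claim it for pseudodistributions.

**Corollary 7.1.** *Under the hypotheses of Theorem 3, let $X$ be any random element of $[k]^V$. There is a set $J$ of $O(\Lambda\epsilon^{-4}\ln k)$ vertices such that the law $\mu$ of $X$ given $X_J$ satisfies*
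$$\mathbb E_{X_J}\sum_{i,j}\pi_{ij}\,\mathrm{TV}(\mu_{ij},\,\mu_i\otimes\mu_j)\le5\epsilon .$$

*Proof.* Let $n=\lceil\Lambda/\epsilon^2\rceil$ and $t=\lceil n\epsilon^{-2}\ln k\rceil$. Draw $j_1,j_2,\ldots$ independently from $\pi$. The entropies
$$h(s)=\mathbb E\,H(X_{j_{s+1}}\mid X_{j_1},\dots,X_{j_s})$$
are nonincreasing in $s$ and lie in $[0,\ln k]$. Take $J=\{j_1,\dots,j_s\}$ for a uniform $s\in\{0,\dots,t-1\}$.

Under $\mu$, let $\mathrm{TC}(\mu)$ be the sum of the entropies of $n$ freshly drawn coordinates minus their joint entropy, averaged over the choice of coordinates. Telescoping gives
$$\mathbb E\,\mathrm{TC}(\mu)=\mathbb E_s\sum_{u<n}\big(h(s)-h(s+u)\big)\le\frac{n^2\ln k}t\le n\epsilon^2 .$$

Fix $\mu$, and let $\bar x$ be its profile of marginals. Let $A_{ij}$ indicate the pairs of actions at which $\mu_{ij}>\mu_i\otimes\mu_j$. For this game, the sum in the statement is at most $\mathbb E_\mu\mathrm{dist}(X,\bar x)$.

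By Theorem 3, a set of profiles with pairwise distances above $2\epsilon$ has at most $e^\Lambda$ elements. So $[k]^V$ splits into at most $e^\Lambda$ cells of diameter at most $4\epsilon$. Let $Y$ be the cell containing $X$. Subadditivity of conditional entropy gives
$$n\sum_j\pi_jI(Y;X_j)\le H(Y)+\mathrm{TC}(\mu)\le\Lambda+\mathrm{TC}(\mu).$$
By convexity, $\mathrm{dist}(X,\mathbb E[X\mid Y])\le4\epsilon$. By Pinsker's inequality,
$$\mathbb E\,\mathrm{dist}\big(\mathbb E[X\mid Y],\bar x\big)\le\Big(\frac{\Lambda+\mathrm{TC}(\mu)}{2n}\Big)^{1/2}.$$
The average of the right side over $J$ and $X_J$ is at most $\epsilon$. Some choice of $J$ does at least as well as the average. ∎

## 8 Best Response Repair

*Proof of Lemma 5.3.* Since $\mathrm{rank}_\lambda(G)=1$, every $W\subseteq V$ satisfies
$$\sum_{i,j\in W}\pi_{ij}\le\pi(W)\big(\pi(W)+\lambda\big). \tag{8}$$
Write $P(i,W)=\sum_{j\in W}P_{ij}$. Let $W_0$ be the set of players with regret above $\theta$, so that $\pi(W_0)\le\theta^2/8$. Starting from $W=W_0$, repeatedly add any player $i\notin W$ with $P(i,W)>\theta$.

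We claim that $\pi(W)\le2\pi(W_0)$ throughout. Otherwise, consider the first addition that violates this bound. The added player has $\theta\pi_i\le2\pi(W_0)$, so at that moment $\pi(W)\le4\pi(W_0)/\theta\le\theta/2$. The rule for adding players gives
$$\sum_{i,j\in W}\pi_{ij}\ge2\theta\,\pi(W\setminus W_0)>\theta\,\pi(W),$$
which contradicts (8).

By (8), every nonempty subset $W'$ of the final $W$ contains a player with $P(i,W')\le\theta$. Remove such players one at a time. This orders $W$ so that each player has weight at most $\theta$ on later players. In this order, let each player of $W$ switch to a best response to the current profile.

After a player of $W$ moves, each of its action payoffs changes by at most $\theta$. Its final regret is therefore at most $2\theta$. A player outside $W$ starts with regret at most $\theta$ and has $P(i,W)\le\theta$, so it ends with regret at most $3\theta$. The welfare changes by at most $2\pi(W)\le\theta$. ∎

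## 9 Hardness at the Threshold

To prove Theorem 2, we build an instance in which a label expresses opinions about $\Omega(k)$ points. Two vertices are adjacent when they share a point. If the points of a vertex are nearly uncorrelated in pairs, the nontrivial eigenvalues are $O(1/k)$. Our points are low rank matrices, because such a matrix hides the rank one terms from which it was built.

**Lemma 9.1.** *Let $M=\sum_{i=1}^qa_ib_i^\top$, where all $a_i,b_i\in\mathbb F_2^m$ are independent and uniform. Let $f$ be real valued with $\mathbb Ef(M)=0$. The conditional expectation of $f(M)$ given all but $h$ of the pairs $(a_i,b_i)$ has $L^2$ norm at most $2^{-h/2}\|f(M)\|_2$.*

*Proof.* Write $M=\mathsf A\mathsf B^\top$ with $\mathsf A,\mathsf B\in\mathbb F_2^{m\times q}$. Expand $f(M)$ in the characters of $(\mathsf A,\mathsf B)$, which are indexed by pairs of $m\times q$ matrices. The function is invariant under $(\mathsf A,\mathsf B)\mapsto(\mathsf AU,\mathsf BU^{-\top})$ for $U\in GL_q(\mathbb F_2)$. So its Fourier coefficients are constant on orbits.

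The conditional expectation keeps exactly those characters that vanish on $h$ specified columns. A nontrivial character has a nonzero row, and a uniform $U$ sends that row to a uniform nonzero vector. Hence at most a $2^{-h}$ fraction of each nontrivial orbit is kept. Parseval's identity finishes the proof. ∎

We use two known results.

* **Quasilinear PCP** [Din07]. There are a constant $\gamma>0$ and a polynomial time reduction from 3SAT formulas of size $n$ to 3CNF formulas of size $n\,\mathrm{polylog}\,n$ with the following property. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates a $\gamma$ fraction of the new clauses.
* **Quadraticity test** [AKKLR05, BKSSZ10]. Let $z:\mathbb F_2^{n}\to\mathbb F_2$. Suppose that $\sum_{I\subseteq[3]}z(x+\sum_{i\in I}y_i)=0$ with probability at least $1-\rho$ over uniform $x,y_1,y_2,y_3$. Then $z$ agrees with a polynomial of degree at most two on all but an $O(\rho)$ fraction of inputs.

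*Proof of Theorem 2.* By the sparsification lemma [IPZ01], ETH excludes time $2^{o(n)}$ for formulas of size $n$. Apply the PCP to such a formula. Arrange the new variables as a matrix $\mathsf Z\in\mathbb F_2^{m\times m}$, where $m=\sqrt n\,\mathrm{polylog}\,n$.

**The base test.** The test queries a function $z$ on $\mathbb F_2^m\times\mathbb F_2^m$, which is meant to be $z(a,b)=a^\top\mathsf Zb$. It runs the quadraticity test and picks a random clause. For each variable $\mathsf Z_{st}$ of the clause it draws a uniform $(a,b)$ and computes
$$z(a+e_s,b+e_t)+z(a+e_s,b)+z(a,b+e_t)+z(a,b).$$
It then checks that these three bits satisfy the clause. There are $20$ queries $(a_j,b_j)$, and each is uniformly distributed.

A satisfying assignment gives a function that always passes. Conversely, suppose $z$ passes with probability $1-\rho$. Then $z$ is $O(\rho)$-close to a quadratic polynomial. With probability $1-O(\rho)$, the three computed bits are the corresponding coefficients of that polynomial. These coefficients therefore satisfy a $1-O(\rho)$ fraction of the clauses. For a small enough absolute constant $\rho$, the formula is satisfiable.

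**The instance.** Let $\ell=\lfloor\log_2k\rfloor-20$ and $L=2^\ell-1$. Taking $C_0$ large ensures $\ell\ge6$.

A vertex consists of the randomness of the base test together with a pair $(a'_u,b'_u)\in\mathbb F_2^m\times\mathbb F_2^m$ for each $u\in\mathbb F_2^\ell$. All vertices have the same weight. For $v\in\mathbb F_2^\ell$ define
$$M_{v,0}=\sum_{u:\langle u,v\rangle=1}a'_u(b'_u)^\top,\qquad M_{v,j}=M_{v,0}+a_jb_j^\top\quad(1\le j\le20).$$
The mask $M_{v,0}$ is linear in $v$. A *position* is a pair $(v,j)$ with $v\ne0$ and $0\le j\le20$. The *point* at this position is the matrix $M_{v,j}$ together with its *kind*, which records whether $j=0$.

An action consists of a vector $\xi\in\mathbb F_2^\ell$ and accepting answers $\zeta_1,\dots,\zeta_{20}$ for the base test. There are at most $k$ actions, and we repeat some to obtain exactly $k$. The *opinion* of the action at position $(v,j)$ is $\langle\xi,v\rangle+\zeta_j$, where $\zeta_0=0$.

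To draw an edge, choose a uniform vertex and position. Then choose a second vertex and position independently, conditioned on giving the same point. The payoff is $1$ if the two opinions agree and $0$ otherwise. We average over positions to obtain one matrix for each pair of vertices. This graph has loops, which we remove at the end.

**Eigenvalues.** Let $v\ne v'$ be nonzero. The matrix $M_{v,j}$ is a sum of independent uniform terms as in Lemma 9.1. Among them, the $2^{\ell-2}$ terms with $\langle u,v\rangle=1$ and $\langle u,v'\rangle=0$ are independent of everything else used by $M_{v,j}$ and $M_{v',j'}$. By Lemma 9.1, any function of $M_{v,j}$ and any function of $M_{v',j'}$ have correlation at most
$$\nu=2^{-2^{\ell-3}}\le1/L .$$

The walk operator is $\mathcal T\mathcal T^*$, where $\mathcal T$ averages a function of points over the positions of a vertex. Let $f$ be a function of points with mean zero. Every vertex has the same proportion of each kind. So subtracting from $f$ its mean on each kind leaves $\mathcal Tf$ unchanged and does not increase $\|f\|_2$.

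Now expand $\|\mathcal Tf\|_2^2$ as an average over pairs of positions. The pairs with $v=v'$ contribute at most $\|f\|_2^2/L$. The other pairs contribute at most $\nu\|f\|_2^2$. Hence all nontrivial eigenvalues lie in $[0,2/L]$.

**Completeness.** Given a satisfying $\mathsf Z$, choose $\zeta_j=a_j^\top\mathsf Zb_j$, and choose $\xi$ so that $\langle\xi,v\rangle=\langle\mathsf Z,M_{v,0}\rangle$ for all $v$. Every opinion about a point with matrix $M$ is then $\langle\mathsf Z,M\rangle$. The value is $1$.

**Soundness.** Suppose a profile, possibly mixed, has value at least $1-2\epsilon_0$. Let $F_0$ and $F_1$ be the majority opinions on points with $j=0$ and $j\ne0$ respectively. A random opinion differs from the majority with probability at most $2\epsilon_0$. Define
$$\psi(a,b;M)=F_1(M+ab^\top)+F_0(M).$$
Fix $j\ge1$. Over a random vertex, its action and a random $v\ne0$, we have $\zeta_j=\psi(a_j,b_j;M_{v,0})$ with probability $1-O(\epsilon_0)$. So for random distinct nonzero $v,v'$,
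$$\psi(a_j,b_j;M_{v,0})=\psi(a_j,b_j;M_{v',0})\quad\text{with probability }1-O(\epsilon_0). \tag{9}$$

The two masks have the same law and are independent of $(a_j,b_j)$. Let $z(a,b)$ be the majority value of $\psi(a,b;M)$ under this law, and let $q(a,b)\le1/2$ be the probability of the minority value. Given $(a_j,b_j)$, the correlation bound shows that the two sides of (9) differ with probability at least $2(1-\nu)q(1-q)\ge q/2$. Hence $\mathbb Eq=O(\epsilon_0)$.

It follows that, with probability $1-O(\epsilon_0)$, all twenty answers satisfy $\zeta_j=z(a_j,b_j)$. These answers are accepting, so $z$ passes the base test with probability $1-O(\epsilon_0)$. For a small absolute constant $\epsilon_0$, the formula is satisfiable.

**Removing loops.** Replace each vertex by $k+1$ numbered copies, and let an edge choose two distinct copy numbers uniformly. This multiplies each eigenvalue by $1$ or $-1/k$. So all nontrivial eigenvalues have absolute value at most $\max(2/L,1/k)\le C_0/k$.

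Completeness is preserved. An assignment of value above $1-\epsilon_0$ averages over copies to a mixed profile of value at least $1-\epsilon_0-1/k$. This is at least $1-2\epsilon_0$ when $C_0\ge1/\epsilon_0$, so soundness is preserved too.

**Size.** For fixed $k$, the instance has $\log N=O(km+\log n)=\sqrt n\,\mathrm{polylog}\,n$, and it can be built in time $\mathrm{poly}(N)$. An algorithm with running time $N^{(\log N)^{0.9}}$ would therefore decide the original formula in time $2^{o(n)}$. ∎
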